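\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,booktabs,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Learning gradient flows without a Hessian bound]
{Learning gradient flows without a Hessian bound: the relaxed state equation and a sharp threshold for the control cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Optimal control networks learn a potential $G$ by fitting the solutions of $\dot y=-\nabla G(y)$ to observed trajectories. Their error analysis assumes a uniform bound on the Hessian of $G$. We ask what a vanishing loss implies if $G$ is bounded only in a Sobolev space $W^{s,p}$. In dimension $d\ge3$ there are exactly four answers. Depending on $s$ and $p$, the observed velocity is unrelated to the limiting potential, satisfies only a dissipation inequality, is a slowed-down negative gradient, or is the negative gradient. We also prove an error bound that involves no second derivative of $G$. It follows that, for $p\ge2$, training with the control cost $\int|\nabla G|^p$ recovers the true potential if and only if $p>d-1$. The quadratic cost works in the plane, while in higher dimensions it drives the learned force to zero, with no loss of fit.
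\end{abstract}

\maketitle

\section{Introduction}

One reason to model data by a gradient flow is that the model comes with an energy. The energy itself is never observed. Its physical meaning therefore depends on whether a good fit of the trajectories forces a good fit of the potential.

{\bf Optimal control networks.} Tian, Ganapathysubramanian and Liu \cite{TGL} learn $\dot x=-\nabla f(x)$ by treating a neural network $G$ as the control in the state equation $\dot y=-\nabla G(y)$. Their method, called OCN, minimizes the squared distance $J$ between computed and observed states. At the data points, their Theorem 2 gives
\begin{equation}\label{old}
|\nabla G-\nabla f|\le C\Big(\frac{\sqrt J}{\Delta t}+\Delta t\Big),
\end{equation}
provided that $|\nabla^2G|\le L$ throughout the control set and $\Delta t\le 1/(2L)$. The constant depends on $L$.

{\bf The question.} As networks grow, nothing in the loss keeps $L$ bounded. The usual remedy in optimal control is to add a cost such as $\int|\nabla G|^2$, which bounds a Sobolev norm of $G$. Is that enough? More generally, \emph{if the potentials stay bounded in $W^{s,p}$ and the loss tends to zero, what remains of the state equation in the limit?}

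The answer is decided by four ways of changing a gradient flow at almost no cost in the norm.
\begin{enumerate}
\item If $s<2$, fine ripples quickly collect almost all initial points onto finitely many curves.
\item If $(s-1)p\le d$, changes near finitely many points slow down the motion on these curves.
\item If $(s-1)p\le d-1$, the normal derivatives of $G$ along a curve are free, so the motion can be steered.
\item If $sp\le d-1$, the values of $G$ along a curve are free too, so the motion can go uphill for the limiting potential.
\end{enumerate}

Our contributions, for the population loss on the torus, are the following.
\begin{itemize}
\item For $d\ge3$, $1\le s\le2$ and $1<p<\infty$, we characterize all limits of potentials that fit a given flow, including the critical exponents (Theorem \ref{relax}).
\item For $p\ge2$ with $p>d-1$, we prove a counterpart of (\ref{old}) on the whole domain, with no Hessian bound and no restriction linking $\Delta t$ to $G$ (Theorem \ref{bound}).
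\item We show that $d-1$ is the exact threshold between recovery and collapse for the cost $\int|\nabla G|^p$ (Theorem \ref{threshold}). Without the gradient structure, no finite $p$ works when $d\ge3$ (Remark \ref{general}).
\end{itemize}

\subsection{Further related works}
Other error analyses for learned vector fields \cite{DGYZ,ZJZT} also use uniform smoothness bounds on the learned model. Recent work observes that a small error in a learned field need not give correct dynamics \cite{AY,Cont}. We determine which dynamics can occur in its place.

{\bf Flows of Sobolev fields.} The theory of DiPerna and Lions \cite{DL,CD} gives stability of flows for fields with one derivative and bounded compression. Our rigid case $s=2$ is an elementary statement in that spirit. The closest earlier work is that of Jerrard and Maor \cite{JM1,JM2}, who followed Michor and Mumford \cite{MM}. They show that the $W^{\sigma,p}$ geodesic distance on the diffeomorphism group vanishes exactly when $\sigma<1$ and $\sigma p\le d$. With $\sigma=s-1$, this is the union of our three non-rigid regimes. The strategy of squeezing mass before moving it through sets of small capacity comes from their work. Their fields depend on time and are otherwise unconstrained. Ours are autonomous gradients, which splits the region into three parts.

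{\bf Oscillating energies and critical exponents.} Wiggly energies are known to change the effective law of a gradient flow \cite{ACJ,Men}. There the gradients converge only weakly, whereas ours converge strongly. Our threshold resembles the condition $p>d$ for $p$-Laplacian regularization with point labels \cite{ECRWJ,ST}. Here the failure occurs even when every trajectory is observed. The use of Morrey's inequality on spheres for $p>d-1$ is borrowed from the theory of monotone Sobolev functions \cite{Man}.

Section \ref{method} sets up the problem and states the relaxation theorem. Section \ref{error} contains the error bounds, Section \ref{examples} gives examples, and Section \ref{discussion} discusses the scope of the results. The proofs are in the appendices.

\section{Method}\label{method}

\subsection{Problem setup}
Let $\T=\R^d/\Z^d$, with geodesic distance $|x-y|$. The data come from a smooth vector field $F$ on $\T$, with flow $\Phi_t$. The main case is $F=-\nabla f$. For a smooth potential $G$, let $Y^G_t$ be the flow of $\dot y=-\nabla G(y)$. We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|_{s,p}$ for the norm of the Sobolev--Slobodeckij space $W^{s,p}(\T)$. Throughout, $1<p<\infty$ and $1\le s\le2$.

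\subsection{Neural network approximation}
Networks with tanh activation, unrestricted width and inputs $(\cos2\pi x_i,\sin2\pi x_i)_{i\le d}$ are dense in $C^2(\T)$ by \cite{HSW}. All losses and norms below are continuous in $C^2$. Hence ``smooth potential $G$'' can be replaced by ``network $G$'' in each theorem.

\subsection{Loss function}
Write $\tau=\Delta t$. For uniformly distributed initial points, the population loss for the two-point batches recommended in \cite{TGL} is
\[
J_\tau(G)=\int_\T|Y^G_\tau(x)-\Phi_\tau(x)|^2\,dx .
\]
Longer batches give the loss $\sum_iJ_{t_i}$. A sequence of smooth potentials $G_k$ \emph{fits} $F$ if $J_\tau(G_k)\to0$ for every $\tau>0$.

\subsection{The relaxed state equation}
To a force $w\in\R^d$ we attach a set $K(w)$ of velocities.
\begin{center}
\begin{tabular}{cll}
\toprule
Regime & Exponents & $K(w)$\\
\midrule
I & $s<2$, \ $sp\le d-1$ & $\R^d$\\
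II & $s<2$, \ $(s-1)p\le d-1<sp$ & $\{v:\ |v|^2\le v\cdot w\}$\\
III & $s<2$, \ $d-1<(s-1)p\le d$ & $\{\lambda w:\ 0\le\lambda\le1\}$\\
IV & $s=2$ \ or \ $(s-1)p>d$ & $\{w\}$\\
\bottomrule
\end{tabular}
\end{center}
These sets are the whole space, the ball with diameter $[0,w]$, that diameter, and its endpoint.

\begin{theorem}\label{relax}
Let $d\ge3$ and $g\in W^{s,p}(\T)$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some sequence that fits $F$ converges to $g$ weakly in $W^{s,p}$.
\item[(b)] $F(x)\in K(-\nabla g(x))$ for almost every $x$.
\item[(c)] There are smooth $G_k\to g$ strongly in $W^{s,p}$ such that, for every $T>0$,
\[
\int_\T\max_{0\le t\le T}|Y^{G_k}_t(x)-\Phi_t(x)|^2\,dx\to0 .
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{pf1}. Since (c) controls all times in $[0,T]$, denser sampling in time does not remove the ambiguity in regimes I--III.

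\section{Error analysis}\label{error}

In this section we make two assumptions.

{\bf Assumption 1.} $F=-\nabla f$, where $f$ is smooth and not constant.

{\bf Assumption 2.} $d\ge2$, $p\ge2$ and $0<\tau\le1$.

Take $s=1$ and $p>d-1$, which is regime II. The limits $g$ in Theorem \ref{relax} are those with $\nabla g\cdot\nabla f\ge|\nabla f|^2$. They include $2f$, so a bound on the norm does not identify $f$. However, each of them satisfies $|\nabla g|\ge|\nabla f|$, with equality only where $\nabla g=\nabla f$. Thus $f$ is the cheapest limit. The next result makes this quantitative at a single time step. Put
\[
\mathcal E(G)=\int_\T|\nabla G-\nabla f|^p+|\nabla f|^{p-2}|\nabla G-\nabla f|^2\,dx .
\]

\begin{theorem}\label{bound}
Let Assumptions 1 and 2 hold, and let $p>d-1$. Every smooth $G$ satisfies
\begin{equation}\label{new}
\mathcal E(G)\le C_1\big(\|\nabla G\|_p^p-\|\nabla f\|_p^p\big)
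+C_2\Big((1+\|\nabla G\|_p)\frac{\sqrt{J_\tau(G)}}{\tau}+\tau^2\Big),
\end{equation}
where $C_1,C_2>0$ depend only on $f$, $p$ and $d$.
\end{theorem}

A control cost acts on the first term of (\ref{new}). For $0<\omega\le1$, consider the objective
\[
R(G)=\tau^{-2}J_\tau(G)+\omega\int_\T|\nabla G|^p\,dx
\]
over smooth potentials.

\begin{theorem}\label{threshold}
Let Assumptions 1 and 2 hold.
\begin{enumerate}
\item[(i)] If $p>d-1$, then every $G$ with $R(G)\le\inf R+\omega^2$ satisfies
\[
\mathcal E(G)\le C(\omega+\tau^2),\qquad C=C(f,p,d).
\]
\item[(ii)] If $p\le d-1$, then $\inf R=0$ for all $\omega$ and $\tau$. Every minimizing sequence has $J_\tau(G_k)\to0$ and $\nabla G_k\to0$ in $L^p$.
\end{enumerate}
\end{theorem}
The proofs are in Appendices \ref{pf2} and \ref{pf3}. With $\omega=\tau^2$, part (i) gives an error $O(\Delta t)$ for the force in $L^2(|\nabla f|^{p-2}dx)$, the same order as in (\ref{old}). By Poincar\'e's inequality, it also recovers $f$ in $L^p$ up to an additive constant.

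\section{Examples}\label{examples}

\subsection{Nonlinear gradient flow}
Let $f=\sin(2\pi x_1)\cos(2\pi x_2)$, a rescaled test case from \cite{TGL}, and let $p=2$. On the two-dimensional torus, near-minimizers of $R$ satisfy $\|\nabla G-\nabla f\|_2\le C(\sqrt\omega+\tau)$. Now add a third variable that does not move. Then every minimizing sequence has $\nabla G_k\to0$ in $L^2$. Any exponent $p>2$ restores recovery.

\subsection{Descent with rotation}
Let $d\ge3$, let $g$ be smooth, and let $F=-\frac12(I+A)\nabla g$, where $A$ is skew-symmetric with norm at most $1$ and $A\nabla g\not\equiv0$. Then $|F|^2\le\frac12|\nabla g|^2=-F\cdot\nabla g$. So $g$ is a limit of potentials that fit $F$ in regimes I and II, but not in regimes III and IV.

\subsection{Lorenz system}
Cut off the Lorenz field outside a trapping region and rescale it into the three-dimensional torus. The exponents $(s,p)=(1,2)$ lie in regime I. Hence there are potentials with $\int|\nabla G_k|^2\to0$ whose gradient flows reproduce the Lorenz trajectories in mean square on every finite time interval.

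\section{Discussion}\label{discussion}
A small loss together with a bounded Sobolev norm implies a small error in the force only in regime IV. Minimizing a norm does more than bounding it: the cost $\int|\nabla G|^p$ selects $f$ as soon as curves have positive $p$-capacity. The reason is that a moving trajectory dissipates energy, and this energy can then no longer be hidden in a thin tube.

The results concern the population objective. We do not claim that a particular optimizer finds the potentials constructed below. We also leave open a finite-sample version of Theorem \ref{threshold}(i), and the implication (b)$\Rightarrow$(c) for $d=2$, where trajectories cannot avoid a curve by general position.

\appendix

\section{Proof of Theorem \ref{relax}}\label{pf1}
Clearly (c) implies (a). Each of the other two implications uses one lemma.

\subsection{Two lemmas}
For a compact set $S\subset\R^d$, put
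\[
O_Sv(x)=\max_{y\in S}|v(x+y)-v(x)|.
\]

\begin{lemma}\label{surface}
Let $(d-1)/p<\sigma\le2$, $\beta=\min\{1,(d-1)/p\}$ and $0<r\le1$. Let $S$ be the sphere $\{|y|=r\}$ or a hyperplane section of the ball $\{|y|\le r\}$. Then $\|O_Sv\|_p\le Cr^\beta\|v\|_{\sigma,p}$ for smooth $v$, with $C=C(\sigma,p,d)$.
\end{lemma}
\begin{proof}
Let $\|v\|_{\sigma,p}=1$, and let $v=\sum_{j\ge0}v_j$ be a Littlewood--Paley decomposition. Then $\|\nabla^lv_j\|_p\le C_l2^{j(l-\sigma)}$ for all $l$. For a ball $B$ of radius $2^{-j}$, apply Sobolev's inequality on $x+B$ and integrate in $x$. This gives
\[
\Big\|\sup_{y\in B}\big(|v_j|+2^{-j}|\nabla v_j|\big)(\cdot+y)\Big\|_p\le C2^{-j\sigma}.
\]
If $2^jr\le1$, the mean value theorem gives $\|O_Sv_j\|_p\le C(2^jr)2^{-j\sigma}$. Otherwise $S$ is covered by $C(2^jr)^{d-1}$ such balls, so $\|O_Sv_j\|_p\le C(2^jr)^{(d-1)/p}2^{-j\sigma}$. Both bounds are at most $Cr^\beta2^{-j(\sigma-(d-1)/p)}$, which is summable in $j$.
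\end{proof}

\begin{lemma}\label{cutoff}
Let $Z$ be a point $(\kappa=0)$ or a finite union of smooth compact arcs $(\kappa=1)$, and let $b$ be smooth near $Z$. Put $m=1$ if $b|_Z=0$, and $m=0$ otherwise. Suppose that $(s-m)p\le d-\kappa$. Then there are smooth functions $0\le\chi\le1$, equal to $1$ near $Z$ and supported arbitrarily close to $Z$, with $\|\chi b\|_{s,p}$ arbitrarily small. If $Z$ is a point, $\chi$ can be taken radial and nonincreasing in any given smooth coordinates centered at $Z$.
\end{lemma}
\begin{proof}
Take cutoffs $\chi_r$ of this kind, supported within distance $Cr$ of $Z$, with $|\nabla^l\chi_r|\le Cr^{-l}$. Then $\|\chi_rb\|_{l,p}\le Cr^{m-l+(d-\kappa)/p}$ for $l=0,1,2$, and for $l=s$ by interpolation. As $r\to0$, the functions $\chi_rb$ are therefore bounded in $W^{s,p}$ and tend to zero in $L^p$. So they tend to zero weakly in $W^{s,p}$. By Mazur's lemma, finite convex combinations with arbitrarily small $r$ have arbitrarily small norm. Convex combinations preserve the other stated properties.
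\end{proof}

\subsection{Proof that (a) implies (b)}
Let $G_k\rightharpoonup g$ fit $F$. Put $w_k=-\nabla G_k$ and $w=-\nabla g$. By Rellich's theorem $G_k\to g$ in $L^p$, and $w_k\to w$ in $L^p$ if $s>1$. In regime I there is nothing to prove.

{\bf Regime II.} Fix $\tau$, and put
\[
D(x)=|\Phi_\tau x-x|,\qquad e_k(x)=|Y^{G_k}_\tau x-\Phi_\tau x|.
\]
If $e_k(x)\le r<D(x)$, the trajectory $y$ of $G_k$ from $x$ is at distance $r$ from $\Phi_\tau x$ at some time $t\le\tau$. Also $G_k(x)-G_k(y(t))=\int_0^t|\dot y|^2\ge(D(x)-r)^2/\tau$. With $S=\{|y|=r\}$, this gives
\begin{equation}\label{diss}
G_k(x)-G_k(\Phi_\tau x)\ge\frac{(D(x)-r)^2}{\tau}-O_SG_k(\Phi_\tau x).
\end{equation}
By Lemma \ref{surface} with $\sigma=s$, the function
\[
\big((D-r)^2/\tau-G_k+G_k\circ\Phi_\tau\big)_+\mathbf 1_{\{e_k\le r<D\}}
\]
has $L^p$ norm at most $Cr^\beta$. Apply Fatou's lemma as $k\to\infty$ along a subsequence, and then as $r\to0$. We get $g-g\circ\Phi_\tau\ge D^2/\tau$ almost everywhere, the case $D=0$ being trivial. Dividing by $\tau$ and letting $\tau\to0$ in $L^p$ yields $w\cdot F\ge|F|^2$.

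For the remaining regimes, choose $\tau_k\to0$ so slowly that $J_{\tau_k}(G_k)=o(\tau_k^2)$. Let
\[
y_k(t,x)=\int_0^tw_k(Y^{G_k}_{t'}x)\,dt'\in\R^d
\]
be the lifted displacement. Since the torus is locally Euclidean,
\begin{equation}\label{quot}
y_k(\tau_k,\cdot)\to0\ \text{in measure}\quad\Longrightarrow\quad y_k(\tau_k,\cdot)/\tau_k\to F\ \text{in measure}.
\end{equation}

{\bf Regime III.} Put $r_k=\tau_k^{1/(1+\beta/2)}$, so that $\tau_k=o(r_k)$ and $r_k^{1+\beta}=o(\tau_k)$. Fix a unit vector $\xi$ and $\eta>0$. Call a level $c\in[0,r_k]$ \emph{bad} for $x$ if
\[
O_{S_c}w_k(x)>\eta,\qquad S_c=\{y:\ |y|\le r_k,\ \xi\cdot y=c\}.
\]
Let $B_k(x)$ be the measure of the bad levels. Lemma \ref{surface} with $\sigma=s-1$ and Markov's inequality give $\int B_k\le Cr_k^{1+\beta}/\eta=o(\tau_k)$.

Suppose that $|y_k|\le r_k$ on $[0,t]$. Let $N$ be the set of levels in $[0,r_k]$ that are not bad. Whenever $\xi\cdot y_k\in N$, we have $\xi\cdot\dot y_k\le\xi\cdot w_k(x)+\eta$. A change of variables gives
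\begin{equation}\label{support}
\begin{aligned}
\xi\cdot y_k(t,x)&\le B_k(x)+\int_0^t\mathbf 1_N(\xi\cdot y_k)\,\xi\cdot\dot y_k\,dt'\\
&\le B_k(x)+t\big((\xi\cdot w_k(x))_++\eta\big).
\end{aligned}
\end{equation}
If $|y_k|$ first reaches $r_k$ at a time $t\le\tau_k$, the left side is at least $r_k/\sqrt d$ for one of the $2d$ signed coordinate vectors $\xi$. By (\ref{support}), this happens only on a set of $x$ whose measure tends to zero. Hence (\ref{quot}) applies, and (\ref{support}) at $t=\tau_k$ gives $\xi\cdot F\le(\xi\cdot w)_++\eta$ almost everywhere. Let $\eta\to0$, and let $\xi$ range over a countable dense set. Since $\xi\mapsto(\xi\cdot w)_+$ is the support function of the segment $[0,w]$, we obtain (b).

{\bf Regime IV.} By (\ref{quot}), it is enough to show that $y_k(\tau_k,\cdot)/\tau_k\to w$ in measure. If $(s-1)p>d$, this holds because $w_k\to w$ uniformly. If $s=2$, put
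\[
a_k(t,x)=\int_0^t|\nabla^2G_k|(Y^{G_k}_{t'}x)\,dt'.
\]
Where $a_k(t,\cdot)\le1$, the Jacobian of $Y^{G_k}_t$ is at least $e^{-d}$. Therefore
\[
\int_\T\min\{a_k(\tau_k,x),1\}\,dx\le\int_0^{\tau_k}\!\!\int_{\{a_k(t,\cdot)\le1\}}\partial_ta_k\,dx\,dt\le e^d\tau_k\|\nabla^2G_k\|_1\to0 .
\]
Since $\ddot y_k=-\nabla^2G_k\,\dot y_k$, we have $|\dot y_k(t,x)-w_k(x)|\le(e^{a_k(t,x)}-1)|w_k(x)|$. The claim follows.

\subsection{Proof that (b) implies (c)}
In regime IV, $\nabla g=-F$ is smooth and we take $G_k=g$. Consider regimes I--III. Fix $T>1$ and $0<\delta<1/2$. We construct a semiconvex $G\in C^1\cap W^{s,p}$ with $\|G-g\|_{s,p}\le4\delta$ such that
\begin{equation}\label{goal}
\max_{t\le T-1}|Y^G_tx-\Phi_tx|\le C_*\delta\quad\text{outside a set of measure }5\delta .
\end{equation}
Here $C_*$ denotes constants that depend only on $F$ and $T$.

This is enough. Semiconvexity makes $-\nabla G$ one-sided Lipschitz. By Gr\"onwall's inequality, its trajectories are unique forward in time and are uniform limits of the trajectories of the mollifications of $G$. We may therefore mollify $G$ and take a diagonal sequence in $\delta$ and $T$.

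{\bf Step 1: a smooth background.} Let $H\in C^1(\T)$. A smooth curve $\gamma:[0,T]\to\T$ is \emph{admissible} for $H$ if
\[
\dot\gamma\ne0\quad\text{(regime I)},\qquad\qquad|\dot\gamma|^2<-\nabla H(\gamma)\cdot\dot\gamma\quad\text{(regime II)}.
\]
In these regimes, a point $x$ is \emph{good} for $H$ if $\nabla H(x)\neq0$ and some admissible curve from $x$ satisfies $\max_t|\gamma(t)-\Phi_tx|<\delta$. In regime III, good just means $\nabla H(x)\ne0$. Translating curves shows that goodness is an open condition on $(x,H)\in\T\times C^1$.

We claim that there is a nonconstant trigonometric polynomial $g_0$ with $\|g_0-g\|_{s,p}<\delta$ whose set $U$ of good points has measure greater than $1-\delta$. In regime III we claim in addition that some smooth $\lambda:\T\to(0,1]$ satisfies
\begin{equation}\label{slow}
\|\lambda\nabla g_0+F\|_\infty<\delta .
\end{equation}
The critical set of such a polynomial is null. A noncritical point with $F(x)=0$ is good, by the curve $x-\eps t\nabla g_0(x)$ with small $\eps$. In regime I, a noncritical point with $F(x)\ne0$ is good by the curve $\Phi_tx$. This proves the claim in regime I. For the other regimes, let $g_\eps=g*\varrho_\eps$ be a standard mollification.

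In regime II, consider the commutator
\[
c_\eps(x)=F\cdot\nabla g_\eps-(F\cdot\nabla g)*\varrho_\eps=\int(F(x)-F(y))\cdot\nabla g(y)\,\varrho_\eps(x-y)\,dy .
\]
It satisfies $\|c_\eps\|_p\le C\eps$ and $\|\nabla c_\eps\|_p\le C$. The fundamental theorem of calculus along orbits gives
\[
\int_\T\max_{t\le T}|c_\eps(\Phi_tx)|^p\,dx\le C\big(\|c_\eps\|_p^p+\|c_\eps\|_p^{p-1}\|\nabla c_\eps\|_p\big)\to0 .
\]
By (b), $-F\cdot\nabla g_\eps\ge|F|^2*\varrho_\eps-c_\eps$. Fix $a\in(0,1)$ with $(1-a)T\|F\|_\infty<\delta$. Along a subsequence $\eps\to0$, for almost every $x$ with $F(x)\ne0$, the curve $t\mapsto\Phi_{at}x$ is eventually admissible for $g_\eps$. So for some small $\eps$, a compact set of points good for $g_\eps$ fills $\{F\ne0\}$ up to measure less than $\delta$. Take $g_0$ close to $g_\eps$ in $C^2$.

In regime III, $-\nabla g=\mu F$ with $\mu\ge1$ on $\{F\ne0\}$. For small $\eps$, uniformly on $\{|F|\ge\delta/2\}$,
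\[
-\nabla g_\eps=(\mu*\varrho_\eps)(F+O(\eps)),\qquad\mu*\varrho_\eps\ge1 .
\]
At these points, $\lambda=1/(\mu*\varrho_\eps)$ satisfies $|\lambda\nabla g_\eps+F|<\delta$. At the other points, every sufficiently small $\lambda>0$ does. The condition is open in $x$ and convex in $\lambda$, so a partition of unity gives a smooth $\lambda$. Again take $g_0$ close to $g_\eps$ in $C^2$.

{\bf Step 2: collecting the initial points.} Put $\lambda_0=\min\lambda$ in regime III, and $\lambda_0=1/2$ otherwise. Fill $U$, up to measure $\delta/2$, with finitely many disjoint closed flow boxes $B$. Each has coordinates $(\vartheta,z)\in[0,t_B]\times(\text{a cube in }\R^{d-1})$ in which $-\nabla g_0=\partial_\vartheta$. We take $\operatorname{diam}B<\delta$ and $t_B<\lambda_0\delta$. Choose slightly smaller boxes $B'$ in their interiors, losing measure at most $\delta/2$ in total. Let $0\le\zeta\le1$ be smooth, supported in the interiors of the $B$, and equal to $1$ near the $B'$.

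Fix $\nu\in(s/2,1)$. For small $h>0$, define in each box
\[
u=\zeta\,h^{2\nu}Q(z/h)^\nu,\qquad Q(z)=1-\prod_{i=1}^{d-1}\cos^2(\pi z_i).
\]
Put $u=0$ elsewhere, and $H_0=g_0+u$. Let $\Sigma$ be the union of the finitely many \emph{filaments} $[0,t_B]\times\{z\}$ with $z\in h\Z^{d-1}$. The function $u$ is smooth off $\Sigma$. On $\Sigma$ we have $u=0$ and $\nabla u=0$, so the filaments are trajectories of $H_0$.

Near $z=0$ we have $Q=\pi^2|z|^2+O(|z|^4)$. Since $\nu>1/2$, the matrix
\[
\nabla^2Q^\nu=\nu Q^{\nu-1}\big(\nabla^2Q-(1-\nu)\nabla Q\otimes\nabla Q/Q\big)
\]
is positive definite and $O(|z|^{2\nu-2})$ there. Hence $u$ is semiconvex. As $h\to0$, it is bounded in $C^{1,2\nu-1}$ and tends to zero in $C^1$. Since $s<2\nu$, it also tends to zero in $W^{s,p}$.

Next, $|\nabla Q|^2=4\pi^2(1-Q)^2\sum_i\tan^2(\pi z_i)\ge4\pi^2(1-Q)^2Q$. In $B'$ we have $\nabla u\cdot\nabla g_0=0$. So along a trajectory of $H_0$ in $B'$,
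\[
\frac{du}{dt}=-|\nabla u|^2\le-c\,(1-Q(z/h))^2\,u^{2-1/\nu},
\]
with $c>0$ independent of $h$. The exponent $2-1/\nu$ is less than $1$, and $Q(z/h)$ decreases along with $u$. A trajectory that starts with $Q(z/h)\le1-\eta$ therefore reaches $\Sigma$ within time $C\eta^{-2}h^{2-2\nu}$, unless it first leaves $B'$. Speeds are bounded uniformly in $h$. The measure of $\{Q(z/h)>1-\eta\}$ tends to zero with $\eta$, uniformly in $h\le1$. Choosing $\eta$ and then $h$ small, we obtain the following.
\begin{itemize}
\item There is a set $E$ of measure at least $1-3\delta$ such that the $H_0$-trajectory from each $x\in E$ reaches $\Sigma$ by time $\delta$, while staying in one box $B'$. Let $A_x$ be its compact path up to and including the first hit.
\item $\|u\|_{s,p}<\delta$, all points of the boxes are good for $H_0$, and in regime III (\ref{slow}) holds with $H_0$ in place of $g_0$.
\end{itemize}

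{\bf Step 3: steering.} We construct $H=H_0+\psi$, with $\psi$ smooth and $\|\psi\|_{s,p}<\delta$, a set $\Gamma\supset\Sigma$, and a continuous $\lambda:\Gamma\to(0,1]$, with three properties.
\begin{enumerate}
\item[(P1)] $\Gamma$ is a finite union of compact trajectory arcs of $H$ that contain no critical point and meet only at endpoints. The interior of each arc is a smooth curve on which $H$ restricts to a smooth function.
\item[(P2)] For $a\in\Sigma$, the \emph{slowed motion} $\dot y=-\lambda\nabla H$ from $a$ stays in $\Gamma$, and within $C_*\delta$ of $\Phi_ta$, for $t\le T$.
\item[(P3)] $\psi=0$ near $A_x$ for all $x\in E$ outside a set of measure $\delta$.
\end{enumerate}

In regime III, take $\psi=0$ and keep $\lambda$. Let $\Gamma$ consist of the $H_0$-trajectories of duration $T+1$ from the initial points of the filaments. They reach no critical point, because the critical points lie outside the boxes, where $H_0$ is smooth. Two trajectories that meet coincide afterwards. A trajectory that meets a filament follows it, and cannot return after leaving its end because $H_0$ decreases. This gives (P1). Property (P2) follows from (\ref{slow}) and Gr\"onwall's inequality.

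In regimes I and II, the terminal point $a_i$ of each filament is good for $H_0$. Let $\gamma_i$ be a corresponding admissible curve. Near $a_i$ we have $H_0=g_0$. The admissible velocities at $a_i$ form an open connected set containing $-\nabla g_0(a_i)/2$. So we can change $\dot\gamma_i$ on a very short initial interval, and translate the rest of the curve, so that at first $\dot\gamma_i=-\nabla g_0(\gamma_i)/2$. Since $d\ge3$, a $C^1$-small perturbation away from these initial pieces makes the curves embedded, pairwise disjoint, and disjoint from $\Sigma$ except at the $a_i$. Both changes preserve admissibility and the bound $|\gamma_i(t)-\Phi_ta_i|<\delta$.

Let $Z$ be the union of these curves, and $\Gamma=\Sigma\cup Z$. Put $\lambda=1/2$ on $\Sigma$. Along each $\gamma=\gamma_i$, put
\[
\lambda=\frac12\quad\text{(regime I)},\qquad\qquad\lambda=\frac{|\dot\gamma|^2}{-\nabla H_0(\gamma)\cdot\dot\gamma}\quad\text{(regime II)},
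\]
and $v=-\dot\gamma/\lambda-\nabla H_0(\gamma)$. Then $v$ is smooth and vanishes on the initial piece. In regime II, $v\cdot\dot\gamma=0$. Extend $\gamma$ slightly at both ends, along the filament at its start. For $x$ near $\gamma$, let $t=t(x)$ be the parameter of the nearest point, and set
\[
b(x)=\int_0^{t}v\cdot\dot\gamma\,dt'+v(t)\cdot(x-\gamma(t)).
\]
This standard extension (see, for example, \cite[Lemma 2.3]{Tao}) has $\nabla b=v$ on the curve, by direct differentiation. It vanishes near $a_i$, and in regime II it vanishes on $Z$. Lemma \ref{cutoff} with $\kappa=1$ applies, because $sp\le d-1$ in regime I and $(s-1)p\le d-1$ in regime II. Take $\psi=\chi b$ with norm less than $\delta$, and with support so close to $Z$ that $\psi=0$ near $\Sigma$. Then $-\lambda\nabla H=\dot\gamma$ on $Z$, which gives (P1). The slowed motion from $a\in\Sigma$ reaches some $a_i$ within time $\delta$ and then follows $\gamma_i$. This gives (P2).

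If $A_x$ meets $Z$, it does so off $\Sigma$. The flow of $H_0$ is smooth in $\T\setminus\Sigma$, so such points $x$ lie in a smooth image of a two-dimensional set. This image is null because $d\ge3$. Hence $\operatorname{dist}(A_x,Z)>0$ for almost every $x\in E$, and (P3) holds if the support of $\chi$ is close enough to $Z$.

{\bf Step 4: slowing down.} Subdivide the arcs in (P1) into finitely many arcs $I$, each of which the slowed motion crosses in a time $T_I\le\delta$. Since $\lambda\le1$, the flow of $H$ crosses $I$ in time at most $T_I$.

Choose an interior point $c$ of $I$ such that $\{x\in E:c\in A_x\}$ is null. All but countably many points qualify. Indeed, for $c\notin\Sigma$ this set lies on one curve, and for distinct $c\in\Sigma$ these sets are disjoint. Near $c$, take tubular coordinates $(\ell,n)\in\R\times\R^{d-1}$. Here $\ell$ is arclength from $c$ in the direction of motion, and $n$ is the normal coordinate. The function $\varphi(\ell)=H(c)-H(\ell,0)$ is smooth, with $\varphi(0)=0$ and $\varphi'>0$.

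Since $(s-1)p\le d$, Lemma \ref{cutoff} with $\kappa=0$ gives a radial nonincreasing cutoff $\chi(\ell,n)$ with $\|\chi\varphi\|_{s,p}$ as small as we like. We take its support to meet $\Gamma$ only in the interior of $I$. Add $\alpha\chi\varphi$ to $H$, where $0\le\alpha<1$. This term has zero normal derivatives on $I$, so the gradient stays tangent to $I$. The speed along $I$ becomes
\[
(1-\alpha\chi)\varphi'-\alpha\varphi\,\partial_\ell\chi ,
\]
which is positive because $\varphi\,\partial_\ell\chi\le0$. The crossing time is continuous in $\alpha$. It tends to infinity as $\alpha\to1$, since $\chi=1$ near $c$. Choose $\alpha$ so that it equals $T_I$.

Let $G$ be $H$ plus all these terms. We choose their norms to sum to less than $\delta$. We also choose their supports so small that they miss $A_x$ for all $x\in E$ outside a set of measure $\delta$. The function $G-H_0$ is smooth, so $G$ is semiconvex, and $\|G-g\|_{s,p}\le4\delta$.

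Outside a set of measure $5\delta$, forward uniqueness shows that the $G$-trajectory from $x$ follows $A_x$ to a point $a\in\Sigma$. It arrives within time $\delta$, and $|a-x|<\delta$. From there it follows the path of the slowed motion. The two motions take exactly the same time on each complete arc $I$. Measured from $a$, their arrival times at any point thus differ by at most $2\delta$. Now (P2) gives (\ref{goal}). \qed

\begin{remark}\label{general}
Suppose that $d\ge3$ and that the model $-\nabla G$ is replaced by a general autonomous field. Run the construction of regime I with $g=0$, $s=1$ and any $p$, using $\chi\nabla b$ in place of $\nabla(\chi b)$ in Step 3. The two fields agree on $\Gamma$, and the total field is still one-sided Lipschitz. But $\|\chi\nabla b\|_p\to0$ as the support shrinks, with no condition on $p$. So every $F$ is fitted by fields that tend to zero in $L^p$, and Theorem \ref{threshold}(i) has no analogue for such models.
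\end{remark}

\section{Proof of Theorem \ref{bound}}\label{pf2}
Fix $q\in(d-1,p)$. Put $\mathcal M=(M|\nabla G|^q)^{1/q}$, where $M$ is the Hardy--Littlewood maximal operator on periodic functions. Then $\|\mathcal M\|_p\le C\|\nabla G\|_p$. We also use the standard inequality \cite{Haj}
\begin{equation}\label{haj}
|G(x)-G(z)|\le C|x-z|\big(\mathcal M(x)+\mathcal M(z)\big).
\end{equation}

For every $z$ and $\eps>0$ there is $r\in[\eps,2\eps]$ such that
\begin{equation}\label{sphere}
\max_{|y|=r}|G(z+y)-G(z)|\le C\eps\,\mathcal M(z).
\end{equation}
To see this, choose $r$ so that the mean of $|\nabla G|^q$ on the sphere is at most $C\mathcal M(z)^q$. Since $q>d-1$, Morrey's inequality bounds the oscillation of $G$ on the sphere by $Cr\mathcal M(z)$. The mean of $G$ on the sphere differs from $G(z)$ by at most $C\int_{|y|<r}|\nabla G(z+y)||y|^{1-d}dy$. Summing over dyadic annuli bounds this by $Cr\mathcal M(z)$.

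Put $D=|\Phi_\tau x-x|\le C\tau$ and $e=|Y^G_\tau x-\Phi_\tau x|$. We claim that, for every $x$,
\begin{equation}\label{point}
G(x)-G(\Phi_\tau x)\ge\frac{D^2}{\tau}-Ce\big(1+\mathcal M(x)+\mathcal M(\Phi_\tau x)\big).
\end{equation}
If $e=0$, this follows from $G(x)-G(Y^G_\tau x)=\int_0^\tau|\dot y|^2$. If $0<2e<D$, take $r$ from (\ref{sphere}) with $z=\Phi_\tau x$ and $\eps=e$. Then use (\ref{diss}), which holds for every smooth potential, and $(D-r)^2\ge D^2-4eD$. If $D\le2e$, use (\ref{haj}) and $D^2/\tau\le Ce$.

The true trajectories have bounded acceleration. For $\tau\|F\|_\infty\le1/2$, this gives
\[
f(x)-f(\Phi_\tau x)-\frac{D^2}{\tau}=\int_0^\tau|F(\Phi_tx)-\bar F|^2\,dt\le C\tau^3,
\]
where $\bar F$ is the mean of $F(\Phi_tx)$ over $[0,\tau]$. For the remaining $\tau\le1$, the upper bound holds after enlarging $C$. Write $V=\nabla G-\nabla f$. Combining this with (\ref{point}), we obtain
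\[
\frac1\tau\int_0^\tau(V\cdot\nabla f)(\Phi_tx)\,dt\ge-C\tau^2-C\frac e\tau\big(1+\mathcal M(x)+\mathcal M(\Phi_\tau x)\big).
\]
Multiply by $\rho=|\nabla f|^{p-2}$ and integrate in $x$. Since $\|e\|_{p/(p-1)}\le\|e\|_2=\sqrt{J_\tau(G)}$, H\"older's inequality yields
\[
\int\rho_\tau\,V\cdot\nabla f\ge-C\Lambda,\qquad\Lambda=(1+\|\nabla G\|_p)\frac{\sqrt{J_\tau(G)}}{\tau}+\tau^2,
\]
where $\rho_\tau=\tau^{-1}\int_0^\tau(\rho\circ\Phi_{-t})\det\nabla\Phi_{-t}\,dt$. We have $e^{-Ct}|\nabla f|\le|\nabla f|\circ\Phi_{-t}\le e^{Ct}|\nabla f|$, so $|\rho_\tau-\rho|\le C\tau\rho$. By Young's inequality, for every $\eta>0$,
\begin{equation}\label{cross}
-\int\rho\,V\cdot\nabla f\le C\Lambda+C\tau\int\rho|V||\nabla f|\le\eta\int\rho|V|^2+C_\eta\Lambda .
\end{equation}
Finally, for $p\ge2$ and $a,v\in\R^d$, Taylor's formula gives
\begin{align*}
|a+v|^p-|a|^p-p|a|^{p-2}a\cdot v&\ge p|v|^2\int_0^1(1-t)|a+tv|^{p-2}dt\\
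&\ge c_p\big(|v|^p+|a|^{p-2}|v|^2\big).
\end{align*}
With $a=\nabla f$ and $v=V$, it follows that
\[
c_p\,\mathcal E(G)\le\|\nabla G\|_p^p-\|\nabla f\|_p^p-p\int\rho\,V\cdot\nabla f .
\]
Inserting (\ref{cross}) with $\eta=c_p/(2p)$ proves (\ref{new}). \qed

\section{Proof of Theorem \ref{threshold}}\label{pf3}
(i) Put $j=\sqrt{J_\tau(G)}/\tau$. Since $\inf R\le R(f)=\omega\|\nabla f\|_p^p$, the hypothesis gives
\[
\|\nabla G\|_p^p-\|\nabla f\|_p^p\le\omega-j^2/\omega .
\]
In particular $\|\nabla G\|_p\le C$. By Theorem \ref{bound} and Young's inequality,
\[
\mathcal E(G)\le C_1(\omega-j^2/\omega)+Cj+C\tau^2\le C(\omega+\tau^2).
\]

(ii) Here $d\ge p+1\ge3$, and $(1,p)$ lies in regime I. Theorem \ref{relax} with $g=0$ gives $G_k$ with $J_\tau(G_k)\to0$ and $\|\nabla G_k\|_p\to0$. So $\inf R=0$, and both terms of $R$ tend to zero along every minimizing sequence. \qed

\end{document}
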